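# Quantum U-statistics on a growing sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what is observed when the quantum $U$-statistics $U_n$ of a fixed kernel are measured one after another, projectively and with the Lüders update, on a growing sample of independent systems in a state $\rho\in M(\mathbb C^d)$. Classically the results converge to the mean $\theta$ of the kernel. We show that for every order $r\ge2$, every $\rho\ne\mathbf 1/d$ and Lebesgue almost every kernel, they converge to $\theta$ with probability zero. The same holds along every schedule of sample sizes whose ratios accumulate in $(0,1)$, while along all other schedules every kernel is consistent in mean square. For qubits, the kernels which tolerate one interim measurement, at every fraction of the sample and in every state, are exactly those whose $U_n$ commute. Under an explicit stability condition we identify the almost sure limit as the mean of the kernel in a self-consistent pinching of $\rho$. Under a slightly stronger condition we prove a central limit theorem around it.

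## 1 Introduction

Let $X_1,X_2,\dots$ be independent observations with a common law, and let $h$ be an integrable symmetric function of $r$ of them, with mean $\theta$. A statistician who receives the data one at a time can keep the $U$-statistic
$$U_n=\binom nr^{-1}\sum_\beta h(X_{\beta_1},\dots,X_{\beta_r})$$
up to date. By Hoeffding's strong law [13] the running value tends to $\theta$ almost surely, however often it is consulted.

Guţă and Butucea [9] introduced the quantum version. For a permutation invariant selfadjoint kernel $K$ on $(\mathbb C^d)^{\otimes r}$ put
$$U_n=\binom nr^{-1}\sum_\beta K^{(\beta)},\qquad f(x)={\rm Tr}(x^{\otimes r}K),$$
where $\beta$ runs over the $r$-element subsets of $\{1,\dots,n\}$. Measuring $U_n$ in the state $\rho^{\otimes n}$ gives an unbiased estimate of $\theta=f(\rho)$. They found its limit in moments, and its limit distribution for non-degenerate kernels and kernels of order two. Dasgupta, Warsi and Chatterjee [7] recently proved asymptotic efficiency, exponential concentration and moderate deviations. All these results concern one measurement on an untouched sample.

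Here we ask whether a quantum $U$-statistic can be kept up to date. *If we measure $U_n$, add a fresh system, measure $U_{n+1}$, and so on, do the results $u_n$ converge to $\theta$?*

There are reasons to expect that they do. Each result is nearly deterministic on an untouched sample, and $\|[U_n,U_m]\|=O(1/m)$ for $n<m$. For sample means and for unitarily invariant kernels these commutators vanish. Nevertheless the answer is generically negative, and we describe the failure in three steps.

1. For $r\ge2$, $\rho\neq\mathbf 1/d$ and almost every kernel, $\mathbb P(u_n\to\theta)=0$. Measuring only at the sizes $2^k$ does not help. We determine exactly which schedules give consistency for all kernels (Theorem 4.3).
2. For $r\geq 2$ and kernels outside a proper algebraic set, a single measurement at a fixed fraction of the final sample size destroys consistency in almost every state (Theorem 5.2). For qubits this leads to a classification of kernels of all orders (Theorem 5.4).
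3. Suppose that $\sigma$ is the diagonal part of $\rho$ in the eigenbasis of $\nabla f(\sigma)$. Under explicit stability conditions, $u_n\to f(\sigma)$ almost surely, with Gaussian fluctuations (Theorem 6.3). The conditions hold for small non-linear perturbations of a sample mean whose eigenvalues are strictly ordered like the diagonal entries of $\rho$.

The reason is that an exact measurement of $U_n$ averages the sample over the unitary group generated by $U_n$. On the macroscopic scale this group acts as a mean field flow, which usually moves $\rho$. Fresh systems pull the sample back towards $\rho$, and the combined effect is a lasting loss of purity.

To our knowledge the question has not been considered before. The closest processes are Biane's quantum random walks. Unitarily invariant kernels give functions of his walk on the dual of $SU(d)$ [2] (see also [14]), and the qubit case of section 7.1 is related to his Markov chain for the total spin and one spin component [3]. Those processes are accessible through representation theory, whereas for a general kernel the eigenvectors of $U_n$ are unknown. Disturbance by repeated measurements is a familiar obstacle in quantum testing and learning [4, 11]. Sequential procedures such as [6, 15] avoid it by measuring new copies in each round. Our tools from mean field theory [8, 16] and stochastic approximation [12, 17] are standard.

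Section 2 defines the experiment and section 3 collects the mean field estimates. Sections 4, 5 and 6 contain the three steps above. Section 7 applies the method to a test and to an example from [9].

## 2 Monitored U-statistics

Fix $d\ge2$. Let $\mathcal A$ be the affine space of selfadjoint $d\times d$ matrices of trace one, and $\mathcal S\subset\mathcal A$ the set of states. We write $|\cdot|$ for the Hilbert–Schmidt norm and $\|\cdot\|$ for the operator norm. A *polynomial* is a real polynomial function $g$ on $\mathcal A$. Its gradient $\nabla g(x)$ is a traceless selfadjoint matrix.

For $n\ge\deg g$ there is a unique permutation invariant selfadjoint operator $U_n(g)$ with
$${\rm Tr}(x^{\otimes n}U_n(g))=g(x),\qquad x\in\mathcal A .$$
Uniqueness holds because the $x^{\otimes n}$ span the permutation invariant operators. For $g(x)=\prod_{a=1}^l{\rm Tr}(xA_a)$, the operator $U_n(g)$ is the average of $A_1^{(j_1)}\cdots A_l^{(j_l)}$ over all tuples of distinct positions. Thus kernels of order $r$ correspond linearly and bijectively to polynomials $f$ of degree at most $r$, and $U_n=U_n(f)$.

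We call $g$ *invariant* if $g(vxv^*)=g(x)$ for all unitaries $v$. By Schur–Weyl duality, $U_n(g)$ is then a linear combination of permutations of the first $n$ systems. It therefore commutes with every permutation invariant operator on $m\geq n$ systems. The main example is the purity $p(x)={\rm Tr}\,x^2$.

**Definition 2.1.** A *schedule* is an infinite set of integers $n\ge r$, called *looks*. The *full schedule* is $\{r,r+1,\dots\}$. At the look $m$ we measure $U_m=\sum_\lambda\lambda P_\lambda$, where the $\lambda$ are the distinct eigenvalues. If the first $m$ systems are in the state $\omega$, the result is $u_m=\lambda$ with probability ${\rm Tr}(\omega P_\lambda)$, and their state becomes
$$\omega_m=P_\lambda\,\omega\, P_\lambda/{\rm Tr}(\omega P_\lambda).$$
Here $\omega=\rho^{\otimes m}$ at the first look, and $\omega=\omega_n\otimes\rho^{\otimes(m-n)}$ if the previous look was $n$. The sequence $(u_n)$ is the *monitored statistic*.

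In a *refined* experiment we also measure $U_n(g)$ for finitely many invariant polynomials $g$, at every look at which these operators are defined.

**Lemma 2.2.** *Refining the experiment does not change the law of $(u_n)$.*

*Proof.* Let $P_j$ be a spectral projection of the $U$-statistic at the $j$-th look, and $Q_j$ a joint spectral projection of the additional observables. The corresponding record has probability equal to the expectation of $M^*M$ in the product state, where $M=Q_kP_k\cdots Q_1P_1$. Since $Q_j$ commutes with $P_l$ and $Q_l$ for $l\ge j$, we have $M=(Q_k\cdots Q_1)(P_k\cdots P_1)$. The products $Q_k\cdots Q_1$ are projections which sum to the identity. Summing over them gives the probability of the unrefined record. ∎

In either experiment, $\mathcal F_n$ denotes the $\sigma$-field of all results up to the look $n$, and
$$\langle g\rangle_n:={\rm Tr}(\omega_nU_n(g)).$$
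In particular $u_n=\langle f\rangle_n$. The estimates below hold in both experiments.

## 3 The mean field flow

Two vector fields on $\mathcal A$ govern the problem. One is $\rho-x$, and the other is
$$X(x):=i[x,\nabla f(x)].$$
They act on functions by
$$Lg(x):={\rm Tr}\big(\nabla g(x)(\rho-x)\big),\qquad Xg(x):={\rm Tr}\big(\nabla g(x)X(x)\big)=i\,{\rm Tr}\big(x[\nabla f(x),\nabla g(x)]\big).$$
The flow $\Phi_s$ of $X$ preserves $f$ and the spectrum of $x$. It is therefore complete and preserves $\mathcal S$, and it is real analytic. In the notation of [9], $X(\rho)\ne0$ means that the first Hoeffding projection $K_1$ does not commute with $\rho$.

Let $\mathcal E_n$ be the conditional expectation which evaluates all systems after the $n$-th in the state $\rho$. Put $g_t(x):=g(tx+(1-t)\rho)$.

**Lemma 3.1.** *Let $n$ be large, $m>n$ and $t=n/m$. The following estimates hold in operator norm, uniformly for $g,h$ in bounded sets of polynomials of bounded degree.*

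1. $U_n(g)U_n(h)=U_n(gh)+O(1/n)$.
2. $in[U_n,U_n(g)]=U_n(Xg)+O(1/n)$.
3. *If $g\ge0$ on $\mathcal S$, then $U_n(g)\ge-O(1/n)$.*
4. $\mathcal E_nU_m(g)=U_n(g_t)+O((1-t)/n)$.
5. $U_m(g)=U_n(g)\otimes\mathbf 1+O(1-t)$.

*Moreover, for every $n\ge\deg g$,*
$$\mathcal E_nU_{n+1}(g)=U_n(g)+\frac1{n+1}U_n(Lg).\tag{3.1}$$

*Proof.* For 1 and 2 it suffices to treat two products $\prod_a{\rm Tr}(xA_a)$ and $\prod_b{\rm Tr}(xB_b)$. Choose their tuples of positions independently and uniformly. With probability $1-O(1/n)$ the tuples are disjoint, which gives 1. Disjoint tuples do not contribute to the commutator. For each $(a,b)$, the probability that the positions of $A_a$ and $B_b$ form the only coincidence is $1/n+O(n^{-2})$. Conditionally on this event, the commutator averages to the $U$-statistic of ${\rm Tr}(x[A_a,B_b])$ times the remaining factors. Two or more coincidences have probability $O(n^{-2})$. Summing over $(a,b)$ gives 2.

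For 3 we use the finite de Finetti theorem [5, Theorem II.7]: the $l$-system marginal of a permutation invariant state of $n$ systems lies within $4d^2l/n$ in trace norm of a mixture of states $x^{\otimes l}$, $x\in\mathcal S$. Apply it with $l=\deg g$ to the symmetrisation of an arbitrary state.

For 4 we use the Hoeffding decomposition, which writes $g$ as a linear combination of products $\prod_{a=1}^l{\rm Tr}(xA_a)$ with ${\rm Tr}(\rho A_a)=0$. For such a product $g_t=t^lg$ and $Lg=-lg$. The map $\mathcal E_n$ annihilates every tuple not contained in $\{1,\dots,n\}$, so
$$\mathcal E_nU_m(g)=\prod_{j=0}^{l-1}\frac{n-j}{m-j}\;U_n(g),\qquad \frac{n-j}{m-j}=t-\frac{j(1-t)}{m-j}.$$
This proves 4. For $m=n+1$ the product equals $1-l/(n+1)$, which proves (3.1).

Finally, a random $l$-tuple in $\{1,\dots,m\}$ leaves $\{1,\dots,n\}$ with probability at most $l(1-t)$. This gives 5. ∎

Part 3 lets us apply $\langle\cdot\rangle_n$ to polynomial inequalities on $\mathcal S$, with error $O(1/n)$. Since $\omega_n$ commutes with $U_n$, part 2 gives
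$$\langle Xg\rangle_n=O(1/n).\tag{3.2}$$
Both errors have deterministic bounds.

Call $g$ *compatible* if $U_n(g)$ commutes with $U_n$ whenever both are defined. Linear combinations of $f$ and invariant polynomials are compatible. A measurement does not change the mean of an observable commuting with it. Hence, for compatible $g$ and consecutive looks $n<m$,
$$\mathbb E\big(\langle g\rangle_m\mid\mathcal F_n\big)={\rm Tr}\big(\omega_n\,\mathcal E_nU_m(g)\big).\tag{3.3}$$

## 4 Failure of the law of large numbers

We call $g$ *strongly convex* if $g-\gamma p$ is convex on $\mathcal S$ for some $\gamma>0$. The next lemma shows that monitoring pushes such functions below their value at $\rho$.

**Lemma 4.1.** *Suppose that $X(\rho)\ne0$. Let $g$ be compatible and strongly convex, and put $\Delta_n=g(\rho)-\langle g\rangle_n$. There is $c>0$ such that for any two large looks $n<m$, with $t=n/m$,*
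$$\mathbb E(\Delta_m\mid\mathcal F_n)\ge t\Delta_n+c\,t(1-t)-O(1/n).\tag{4.1}$$

*Proof.* Let $\ell(x)={\rm Tr}(xX(\rho))$, so that $X\ell(\rho)=|X(\rho)|^2=:2a>0$. For some $C$ we have $X\ell\ge a-C|x-\rho|^2$ on $\mathcal S$. By (3.2) there is then a constant $c_0>0$ with
$$\langle|x-\rho|^2\rangle_n\ge c_0\qquad\text{for all large }n.$$

Strong convexity gives, on $\mathcal S$,
$$tg+(1-t)g(\rho)-\gamma t(1-t)|x-\rho|^2-g_t\ge0 .$$
The left side vanishes at $t=1$, so after division by $1-t$ it stays in a bounded set of polynomials. For consecutive looks, (3.3) and parts 3 and 4 of Lemma 3.1 therefore give
$$\mathbb E(m\Delta_m\mid\mathcal F_n)\ge n\Delta_n+(m-n)\Big(\gamma c_0\frac nm-O(1/n)\Big).$$
For arbitrary looks $n<m$, sum this inequality over the intermediate steps, each of which has ratio at least $n/m$. Dividing by $m$ gives (4.1). ∎

**Definition 4.2.** A schedule is *sparse* if for every $\eta>0$ only finitely many pairs of looks satisfy $\eta\le n/m\le1-\eta$. A kernel *fails* at $\rho$ if $u_n$ does not converge to $\theta$ in probability and, in addition, $\mathbb P(u_n\to\theta)=0$.

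The schedule $\{k!\}$ is sparse. The full schedule and $\{2^k\}$ are not.

**Theorem 4.3.** *Fix a schedule and an order $r\ge2$.*

*(a) If the schedule is sparse, then $\mathbb E(u_n-\theta)^2\to0$ for every kernel and every state.*

*(b) If the schedule is not sparse and $\rho\ne\mathbf 1/d$, then Lebesgue almost every kernel of order $r$ fails at $\rho$. More precisely, whenever $X(\rho)\ne0$, the kernel of $f+sp$ fails at $\rho$ for all but countably many $s\in\mathbb R$. If in addition $f$ or $-f$ is strongly convex, then $K$ itself fails at $\rho$.*

*Proof.* (a) Put $e_n=\mathbb E(u_n-\theta)^2$ and $h=(f-\theta)^2$. Let $n<m$ be consecutive looks and $t=n/m$. Then
$$e_m=\mathbb E\,{\rm Tr}\big(\omega_n\,\mathcal E_n[(U_m-\theta)^2]\big).$$
Since $h(\rho)=0$, the coefficients of $h_t$ are $O(t)$. Parts 1 and 4 of Lemma 3.1 give the first of the bounds
$$e_m\le C(t+1/n),\qquad e_m\le e_n+C\log(m/n),$$
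and part 5 gives the second.

Fix $\eta\in(0,1/2)$ and a large look $m$. Let $l$ be the first look exceeding $(1-\eta)m$, and let $n$ be the look before $l$. Then $n\to\infty$ with $m$. Sparseness gives $n<\eta m$, so $n/l<2\eta$. We use the first bound at $l$ and the second at each later look up to $m$, and obtain
$$e_m\le C\big(2\eta+1/n-\log(1-\eta)\big).$$
Let $m\to\infty$ and then $\eta\to0$.

(b) Suppose that $X(\rho)\neq0$, and choose looks $n_j<m_j$ with $n_j\to\infty$ and $n_j/m_j\to t\in(0,1)$. Let $g$ and $\Delta_n$ be as in Lemma 4.1. The $\Delta_n$ are uniformly bounded, so taking expectations in (4.1) shows that they do not tend to zero in probability.

Next put $Z_l=\sup_{m\ge l}|\Delta_m|$. By Lévy's martingale convergence theorem, almost surely
$$\limsup_j\mathbb E(\Delta_{m_j}\mid\mathcal F_{n_j})\le\lim_j\mathbb E(Z_l\mid\mathcal F_{n_j})=Z_l .$$
On the event $\{\Delta_n\to0\}$, (4.1) now gives $Z_l\ge ct(1-t)$ for all $l$, although $Z_l\to0$ there. Hence this event is null. Taking $g=\pm f$ proves the last assertion.

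For general $f$, refine the experiment by measuring $U_n(p)$, with results $v_n=\langle p\rangle_n$. Taking $g=p$ shows that $v_n$ does not tend to $p(\rho)$ in probability, and that $\mathbb P(v_n\to p(\rho))=0$.

For every $s$, the pair $(U_n(f+sp),U_n(p))$ has the same joint spectral projections as $(U_n,U_n(p))$. By Lemma 2.2, the sequence $(u_n+sv_n)$ therefore has the law of the monitored statistic of $f+sp$. If
$$u_n+sv_n\to f(\rho)+sp(\rho)\tag{4.2}$$
holds for two values of $s$, then $v_n\to p(\rho)$. So (4.2) holds in probability for at most one $s$. Also, the events (4.2) have pairwise null intersections, so only countably many of them have positive probability.

Finally, if $\rho\ne\mathbf 1/d$, the kernels with $[\rho,\nabla f(\rho)]=0$ form a proper linear subspace, which contains the kernel of $p$. The law of $(u_n)$ depends measurably on $K$, because ordered eigenvalues and spectral projections are Borel functions of a matrix. Fubini's theorem along the lines $f+\mathbb Rp$ completes the proof. ∎

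## 5 A single interim look

Theorem 4.3 does not identify the exceptional kernels. For the simplest interim analysis we can give an explicit criterion.

Fix $t\in(0,1)$. For each large $m$, consider the experiment with just two looks, at $n=\lfloor tm\rfloor$ and at $m$. We say that $K$ *tolerates a look at $t$* in the state $\rho$ if the second result tends to $f(\rho)$ in probability as $m\to\infty$.

**Lemma 5.1.** *Let $\alpha_n$ be a state of $n$ systems which commutes with $U_n$. Every subsequence has a further subsequence along which*
$${\rm Tr}(\alpha_nU_n(g))\to\int g\,d\mu\qquad\text{for all polynomials }g,$$
*where $\mu$ is a $\Phi$-invariant probability measure on $\mathcal S$.*

*Proof.* A diagonal argument produces a limit functional on polynomials. It is positive by Lemma 3.1(3), so it is given by a probability measure on $\mathcal S$. By Lemma 3.1(2), $\int Xg\,d\mu=0$ for polynomials, and by approximation for all $g\in C^1(\mathcal A)$. Applying this to $g\circ\Phi_s$ shows that $\int g\circ\Phi_s\,d\mu$ does not depend on $s$. ∎

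We call such a $\mu$ a *limit measure* of $(\alpha_n)$.

**Theorem 5.2.** *If $K$ tolerates a look at $t$ on a set of states of positive Lebesgue measure, then*
$$f\big(t\Phi_s(x)+(1-t)x\big)=f(x)\qquad\text{for all }x\in\mathcal A,\ s\in\mathbb R.\tag{5.1}$$
*In particular, the polynomial $f''(x)[X(x),X(x)]$ vanishes identically.*

For $r\ge2$ the last condition defines a proper algebraic set of kernels. Indeed it is violated by $f=p+{\rm Tr}(xA)$ whenever $A$ is not scalar.

*Proof.* Let $\mathcal P_n(A)=\sum_\lambda P_\lambda AP_\lambda$, where the $P_\lambda$ are the spectral projections of $U_n$. Put
$$h_\rho(x)=\big(f(tx+(1-t)\rho)-f(\rho)\big)^2 .$$
By parts 1 and 4 of Lemma 3.1, the mean square error of the second result is
$${\rm Tr}\big(\mathcal P_n(\rho^{\otimes n})\,U_n(h_\rho)\big)+o(1).$$
Let $G$ be the Borel set of states in which the look is tolerated. The results are bounded, so for $\rho\in G$ this error tends to zero. Every limit measure of $\mathcal P_n(\rho^{\otimes n})$ is then carried by $\{h_\rho=0\}$.

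We do not know that such a limit measure charges the neighbourhoods of $\rho$. We obtain a substitute by averaging over $\rho$.

Let $x_0\in G$ be a point all of whose neighbourhoods meet $G$ in positive measure. Almost every point of $G$ has this property. Choose a compact set $B\subset G$ of positive measure within distance $\eta$ of $x_0$, and let $\nu$ be the uniform distribution on $B$. Put
$$\alpha_n=\int\rho^{\otimes n}d\nu(\rho),\qquad Z=\{x\in\mathcal S:\ h_\rho(x)=0\text{ for some }\rho\in B\}.$$
The set $Z$ is compact. Let $\mu$ be a limit measure of $\mathcal P_n(\alpha_n)$.

*Step 1: $\mu(Z)=1$.* Let $q$ be a polynomial with $q\le0$ on $Z$. For every $\rho\in B$ we have
$$\limsup_n{\rm Tr}\big(\mathcal P_n(\rho^{\otimes n})U_n(q)\big)\le0 .$$
These quantities are uniformly bounded, so Fatou's lemma gives $\int q\,d\mu\le0$. Now approximate ${\rm dist}(\cdot,Z)$ uniformly from below by polynomials.

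*Step 2: $\mu(B)>0$.* We use a positivity argument of the kind found in Khintchine's recurrence theorem. Let $\tau$ be the average of $\rho^{\otimes n}$ over the uniform distribution on all of $\mathcal S$. It is invertible and commutes with all $v^{\otimes n}$, so it commutes with every permutation invariant operator. On these operators consider the inner product $(A,A')={\rm Tr}(\tau A^*A')$, with norm $\|\cdot\|_\tau$. The map $\mathcal P_n$ is an orthogonal projection for it.

We have $\alpha_n\le C\tau$ with $C={\rm vol}(\mathcal S)/{\rm vol}(B)$. Hence $a=\tau^{-1}\alpha_n$ and $a'=\mathcal P_n(a)$ lie between $0$ and $C$, and
$$(a,a')=(a',a')\ge(\mathbf 1,a')^2=1 .$$
For a polynomial $q$ and $Q=U_n(q)$ it follows that
$$1\le|(a,Qa')|+|((\mathbf 1-Q)a,a')|\le C\|Qa'\|_\tau+C\|(\mathbf 1-Q)a\|_\tau .$$
Here
$$\|Qa'\|_\tau^2\le C\,{\rm Tr}\big(\mathcal P_n(\alpha_n)Q^2\big),\qquad \|(\mathbf 1-Q)a\|_\tau^2\le C\,{\rm Tr}\big(\alpha_n(\mathbf 1-Q)^2\big).$$
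Passing to the limit with Lemma 3.1(1), we get
$$C^{-3/2}\le\|q\|_{L^2(\mu)}+\|1-q\|_{L^2(\nu)} .$$
If $\mu(B)=0$, the right side tends to zero as $q$ approaches the indicator of $B$ in $L^2(\mu+\nu)$. This is a contradiction.

*Step 3.* Take $x\in B\cap{\rm supp}\,\mu$ and $s\in\mathbb R$. By invariance, $\Phi_s(x)\in{\rm supp}\,\mu\subset Z$. Thus $h_\rho(\Phi_s(x))=0$ for some $\rho\in B$. Letting $\eta\to0$ gives (5.1) at $x_0$. Both sides of (5.1) are analytic in $x$ and agree on a set of positive measure, so they agree everywhere.

For the last assertion put $\delta=\Phi_s(x)-x=sX(x)+O(s^2)$. Then
$$0=f(x+t\delta)-f(x)-t\big(f(x+\delta)-f(x)\big)=\tfrac12(t^2-t)s^2f''(x)[X(x),X(x)]+O(s^3).\qquad∎$$

For $d=2$ we identify $\mathcal A$ with $\mathbb R^3$ through the Bloch vector. The field $X(x)$ is then a non-zero constant multiple of $\nabla f(x)\times x$. We call $K$ *diagonal* if it is diagonal in the basis $e_{j_1}\otimes\dots\otimes e_{j_r}$ for some orthonormal basis $e_1,e_2$ of $\mathbb C^2$.

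**Lemma 5.3.** *Let $d=2$. If infinitely many level sets of $f$ contain a plane, then $K$ is diagonal.*

*Proof.* Planes in different level sets are disjoint, hence parallel. The derivatives of $f$ along these planes vanish on infinitely many parallel planes, hence identically. So $f$ is a polynomial in one function ${\rm Tr}(xA)$, and $K$ is a linear combination of tensor products of $A$ and $\mathbf 1$. ∎

**Theorem 5.4.** *For $d=2$ and any order $r$, the following are equivalent.*

*(a) The operators $U_n$, $n\ge r$, commute with each other.*

*(b) $K$ tolerates a look at every $t\in(0,1)$ in every state.*

*(c) $K$ is diagonal or $f$ is invariant.*

*If these conditions do not hold, then for every $t\in(0,1)$, with at most $r-2$ exceptions, the states in which $K$ tolerates a look at $t$ form a null set.*

*Proof.* Diagonal kernels satisfy (a), and invariant ones do so by section 2. Under (a) the first look does not affect the law of the second result, which has mean $\theta$ and variance $O(1/m)$. So (c) implies (a), and (a) implies (b).

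By Theorem 5.2, it remains to derive (c) when (5.1) holds for $r-1$ values of $t\in(0,1)$. The identity also holds for $t=0$ and $t=1$, and it has degree at most $r$ in $t$. It therefore holds for all real $t$.

If $X\equiv0$, then $f$ is constant on spheres about the origin, so it is invariant. Otherwise take $x$ with $X(x)\ne0$. Differentiating (5.1) at $t=0$ shows that the orbit of $x$ lies in the plane $x+\nabla f(x)^\perp$. The orbit also lies on a sphere, so it contains an arc of a circle. By (5.1), $f=f(x)$ on all lines joining $x$ to this arc. These lines cover an open subset of the plane, so $f=f(x)$ on the whole plane. Since $f$ takes infinitely many values on the open set $\{X\ne0\}$, Lemma 5.3 applies. ∎

## 6 The limit of the monitored statistic

We now ask what $u_n$ estimates in place of $\theta$. The following criterion is a case of the Robbins–Siegmund argument [17].

**Lemma 6.1.** *Let the schedule be an arithmetic progression. Let $W$ be a polynomial which is non-negative on $\mathcal S$ and vanishes there only at $\sigma$. Put $w_n=\langle W\rangle_n$, and suppose that for some $c>0$ and all large consecutive looks $n<m$,*
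$$\mathbb E(w_m\mid\mathcal F_n)\le(1-c/n)\,w_n+O(n^{-2}).$$
*Then $\langle g\rangle_n\to g(\sigma)$ almost surely for every polynomial $g$. If the schedule is full and $c>1$, then $\mathbb E|w_n|=O(1/n)$.*

*Proof.* By Lemma 3.1(3), $v_n=w_n+C/n$ is non-negative for a suitable $C$. It satisfies
$$\mathbb E(v_m\mid\mathcal F_n)\le(1-c/n)v_n+C'n^{-2}.$$
Thus $v_n+C'\sum_{l\ge n}l^{-2}$ is a non-negative supermartingale, and $v_n$ converges almost surely. The same inequality gives $\sum\mathbb Ev_n/n<\infty$, where the sum runs over the looks, so the limit is zero.

For each $\eta>0$ there is $C_\eta$ with $|g-g(\sigma)|\le\eta+C_\eta W$ on $\mathcal S$. This gives the first claim. For the second, the bound $\mathbb Ev_n\le M/n$ passes from $n$ to $n+1$ as soon as $n>c$ and $(c-1)M\ge C'$. ∎

**Definition 6.2.** A state $\sigma$ with distinct eigenvalues is a *self-consistent pinching* of $\rho$ if, in an eigenbasis of $\sigma$, the matrix $H=\nabla f(\sigma)$ is diagonal and $\rho$ has the same diagonal as $\sigma$.

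We work in this basis, and write $\sigma_j$ and $h_j$ for the diagonal entries of $\sigma$ and $H$. Put
$$\kappa_{jk}=\frac{h_j-h_k}{\sigma_j-\sigma_k},\qquad\kappa=\min_{j\ne k}\kappa_{jk},\qquad\Lambda=\max_{j\ne k}\kappa_{jk}.$$
Let $\varepsilon$ be the Lipschitz constant of $\nabla f$ on $\mathcal S$ for the norm $|\cdot|$. It measures the non-linearity of $f$. When $\kappa>0$, define the selfadjoint matrix $B$ by
$$B_{jj}=0,\qquad B_{jk}=\frac{i\rho_{jk}}{h_j-h_k},\qquad\text{so that}\quad i[B,H]=\rho-\sigma .$$

The limiting variance needs two more objects. Let $F$ be the derivative of $\nabla f$ at $\sigma$, and let $D$ be the Euclidean space of real traceless diagonal matrices. If $\kappa>\varepsilon$, each $z\in D$ is the diagonal of a unique selfadjoint matrix $y=Tz$ satisfying
$$\kappa_{jk}\,y_{jk}=(Fy)_{jk},\qquad j\ne k.\tag{6.1}$$
Indeed, multiplication by $\kappa_{jk}$ on off-diagonal matrices is bounded below by $\kappa$, while $\|F\|\le\varepsilon$. The same bounds give $\|T\|\le\kappa/(\kappa-\varepsilon)$. Define $J:D\to D$ by
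$$Jz={\rm diag}\big(i[FTz,B]\big),\qquad\text{so that}\quad\|J\|\le\frac{2\varepsilon\Lambda\|B\|}{\kappa-\varepsilon}.\tag{6.2}$$

**Theorem 6.3.** *Consider the full schedule, and let $\sigma$ be a self-consistent pinching of $\rho$ with $\kappa>0$.*

*(a) If $\kappa>\varepsilon(1+2\Lambda\|B\|)$, then $u_n\to f(\sigma)$ almost surely.*

*(b) If $\kappa>\varepsilon(1+4\Lambda\|B\|)$, then*
$$\sqrt n\,\big(u_n-f(\sigma)\big)\overset{\mathcal L}{\longrightarrow}N(0,V),\qquad V=\int_0^1{\rm Var}_\sigma\big(s^{-J^*}H\big)\,ds,$$
*where ${\rm Var}_\sigma(A)={\rm Tr}(\sigma A^2)-{\rm Tr}(\sigma A)^2$.*

*Proof.* (a) Choose $\kappa'<\kappa$ and $\Lambda'>\Lambda$ for which the assumed inequality still holds. There is a real polynomial $\psi$ of one variable with
$$\psi(\sigma_j)=h_j,\qquad\kappa'\le\psi'\le\Lambda'\ \text{ on }[0,1].$$
To construct it, take a piecewise linear interpolant with slopes in $[\kappa,\Lambda]$. Its Bernstein polynomials converge uniformly and have slopes in the same interval. A small Lagrange correction then restores the values at the $\sigma_j$.

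Let $x,x'\in\mathcal S$. Between an eigenvector of $x$ and an eigenvector of $x'$, the matrix element of $\psi(x)-\psi(x')$ is that of $x-x'$ multiplied by a number in $[\kappa',\Lambda']$. Hence
$${\rm Tr}\big((\psi(x)-\psi(x'))(x-x')\big)\ge\kappa'|x-x'|^2,\qquad|\psi(x)-\psi(x')|\le\Lambda'|x-x'|.\tag{6.3}$$

Let $\Psi$ be a primitive of $\psi$, and define the compatible polynomial
$$W(x)={\rm Tr}\,\Psi(x)-f(x)-{\rm Tr}\,\Psi(\sigma)+f(\sigma).$$
Write
$$y=x-\sigma,\qquad a=\psi(x)-H,\qquad b=\nabla f(x)-H .$$
Then $|a|\le\Lambda'|y|$ and $|b|\le\varepsilon|y|$, and $\nabla W$ is the traceless part of $a-b$. In particular $\nabla W(\sigma)=0$. By (6.3), the Hessian of $W$ lies between $\kappa'-\varepsilon$ and $\Lambda'+\varepsilon$ on $\mathcal S$, so
$$\tfrac12(\kappa'-\varepsilon)|y|^2\le W\le\tfrac12(\Lambda'+\varepsilon)|y|^2.\tag{6.4}$$

The drift of $W$ is
$$LW={\rm Tr}\big((a-b)(\rho-\sigma)\big)-{\rm Tr}\big((a-b)y\big).$$
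Its first term is of first order in $y$ and has no definite sign. We remove it with the corrector $\chi(x)={\rm Tr}(B\psi(x))$. Since $i[B,H]=\rho-\sigma$,
$$X\chi=i\,{\rm Tr}\big(B[H+a,H+b]\big)=-{\rm Tr}\big((a-b)(\rho-\sigma)\big)+i\,{\rm Tr}\big(B[a,b]\big).$$
Consequently, on $\mathcal S$,
$$LW+X\chi\le-{\rm Tr}\big((a-b)y\big)+2\varepsilon\Lambda'\|B\|\,|y|^2.\tag{6.5}$$
As ${\rm Tr}((a-b)y)\ge(\kappa'-\varepsilon)|y|^2$, the right side is at most $-cW$ for some $c>0$. By (3.2),
$$\langle LW\rangle_n\le-c\langle W\rangle_n+O(1/n).$$
Together with (3.1) and (3.3), this is the hypothesis of Lemma 6.1. Hence $\langle g\rangle_n\to g(\sigma)$ almost surely for every $g$, in refined experiments as well. Taking $g=f$ proves (a).

(b) Choose $\kappa',\Lambda'$ so that they satisfy the stronger inequality. The lower bound on the Hessian of $W$ also gives
$${\rm Tr}\big((a-b)y\big)\ge W+\tfrac12(\kappa'-\varepsilon)|y|^2 .$$
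The right side of (6.5) is then at most $-cW$ with $c>1$, so $\mathbb E|\langle W\rangle_n|=O(1/n)$.

Write $\simeq$ for equality up to an error of size $O(1/n)$ in $L^1$. If a polynomial $R$ vanishes at $\sigma$ together with its gradient, then $|R|\le CW$ on $\mathcal S$ by (6.4), so $\langle R\rangle_n\simeq0$. We may therefore linearise at $\sigma$ inside $\langle\cdot\rangle_n$.

Let $\ell_1,\dots,\ell_d$ be the Lagrange basis polynomials for the nodes $\sigma_j$, and let $q_j$ be primitives of them. Refine the experiment by the invariant polynomials
$$\zeta_j(x)={\rm Tr}\,q_j(x)-{\rm Tr}\,q_j(\sigma)=y_{jj}+O(|y|^2).$$
They sum to zero, so the results $z_n=\langle\zeta\rangle_n$ form an element of $D$. Let $\bar y_n$ be the matrix $\langle y\rangle_n$. Then
$$z_n\simeq{\rm diag}\,\bar y_n,\qquad u_n-f(\sigma)\simeq{\rm Tr}(Hz_n).\tag{6.6}$$

*The drift.* By (3.2) for linear functions, the matrix $\langle X(x)\rangle_n$ is $O(1/n)$. We have $X(\sigma)=0$, and the linearisation $i[y,H]+i[\sigma,Fy]$ has off-diagonal entries
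$$-i(\sigma_j-\sigma_k)\big(\kappa_{jk}y_{jk}-(Fy)_{jk}\big).$$
Comparison with (6.1) gives $\bar y_n\simeq Tz_n$. Furthermore,
$$L\zeta_j={\rm Tr}\big(\ell_j(x)(\rho-x)\big)=-y_{jj}+\sum_{k\ne j}\frac{y_{jk}\rho_{kj}+\rho_{jk}y_{kj}}{\sigma_j-\sigma_k}+O(|y|^2).$$
Since $\rho_{jk}=-i\kappa_{jk}(\sigma_j-\sigma_k)B_{jk}$, the sum equals $i[Fy,B]_{jj}$ whenever $y$ satisfies (6.1). Thus $\langle L\zeta\rangle_n\simeq(J-1)z_n$. By (3.1) and (3.3), the process $Y_n=nz_n$ satisfies
$$Y_{n+1}=(1+J/n)Y_n+\xi_{n+1}+R_n,\qquad\mathbb E|R_n|=O(1/n),\tag{6.7}$$
where $\xi_{n+1}=(n+1)\big(z_{n+1}-\mathbb E(z_{n+1}\mid\mathcal F_n)\big)$.

*The noise.* Put $G_j=(n+1)\big(U_{n+1}(\zeta_j)-U_n(\zeta_j)\otimes\mathbf 1\big)$. The operator $U_n(\zeta_j)$ commutes with everything measured at the look $n+1$. So the components of $(n+1)(z_{n+1}-z_n)$ are the results of measuring the commuting operators $G_j$ in the state $\omega_n\otimes\rho$. By Lemma 3.1(5), the $\xi_n$ are uniformly bounded.

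Expand $\ell_j(x)-{\rm Tr}(x\ell_j(x))\mathbf 1=\sum_\alpha g_{j\alpha}(x)A_\alpha$ in a basis of selfadjoint matrices. Since (3.1) holds for every $\rho$, we have
$$G_j=\sum_\alpha U_n(g_{j\alpha})\otimes A_\alpha .$$
Now $\ell_j(\sigma)$ is the matrix unit $E_{jj}$. By (a) and Lemma 3.1(1), almost surely the conditional mean of $G_j$ tends to zero, and that of $G_jG_k$ tends to
$${\rm Tr}\big(\rho(E_{jj}-\sigma_j)(E_{kk}-\sigma_k)\big)=\sigma_j\delta_{jk}-\sigma_j\sigma_k .$$
So the conditional covariance of $\xi_n$ converges to the form ${\rm Var}_\sigma$ on $D$.

*Conclusion.* By (6.2), $\|J\|<1/2$. The products $\Pi_{l,n}=\prod_{k=l}^{n-1}(1+J/k)$ satisfy
$$\Pi_{l,n}=(n/l)^J\big(1+O(1/l)\big),\qquad\|\Pi_{l,n}\|\le C(n/l)^{\|J\|}.$$
Solving (6.7) from a fixed large $n_0$ and using (6.6), we obtain
$$\sqrt n\,\big(u_n-f(\sigma)\big)=\sum_{l=n_0+1}^nn^{-1/2}\,{\rm Tr}\big(H\,\Pi_{l,n}\xi_l\big)+o(1)\quad\text{in }L^1 .$$
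The summands are martingale differences bounded by $Cn^{\|J\|-1/2}$, which tends to zero. Their conditional variances form a Riemann sum dominated by the integrable function $Cs^{-2\|J\|}$, and this sum converges almost surely to $V$. Under these two conditions the martingale central limit theorem [10, Corollary 3.1] gives convergence to $N(0,V)$. ∎

Equation (6.7) is the linearised recursion of a generalised urn [12]. Asymptotically, each new system behaves as if it were measured in the eigenbasis of $\nabla f(\sigma)$. Since ${\rm Tr}(H(\rho-\sigma))=0$, the asymptotic error is a Taylor remainder:
$$\theta-f(\sigma)=f(\rho)-f(\sigma)-{\rm Tr}\big(\nabla f(\sigma)(\rho-\sigma)\big).\tag{6.8}$$

We give two situations in which the theorem applies. Both concern the full schedule.

**Corollary 6.4.** *Let $f(x)={\rm Tr}(xA)+\delta g(x)$, where $A$ is diagonal with strictly decreasing entries. Suppose that the diagonal part $\rho_D$ of $\rho$ also has strictly decreasing entries. For small $|\delta|$, both conclusions of Theorem 6.3 hold with some $\sigma=\rho_D+O(\delta)$, and*
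$$\theta-\lim_n u_n=\delta\Big(g(\rho)-g(\rho_D)-{\rm Tr}\big(\nabla g(\rho_D)(\rho-\rho_D)\big)\Big)+O(\delta^2).$$

*Proof.* For small $|\delta|$ the matrix $\nabla f(x)$ has simple spectrum throughout $\mathcal S$. The map which sends $x$ to the diagonal part of $\rho$ in the eigenbasis of $\nabla f(x)$ is then continuous from $\mathcal S$ to $\mathcal S$, with values $\rho_D+O(\delta)$. By Brouwer's theorem it has a fixed point $\sigma$. As $\delta\to0$, the number $\kappa$ stays bounded away from zero, $\Lambda$ and $B$ stay bounded, and $\varepsilon=O(\delta)$. Apply Theorem 6.3 and (6.8). ∎

**Corollary 6.5.** *Let $d=2$. Suppose that $\nabla f(\mathbf 1/2)\ne0$ and that $K$ is not diagonal. Then for almost every $\rho$ in a neighbourhood of $\mathbf 1/2$, the sequence $u_n$ converges almost surely to a constant different from $\theta$.*

*Proof.* We use Bloch vectors. By the implicit function theorem there is an analytic family of unit vectors $e(s)$, defined for small $|s|$, such that $e(s)$ is the direction of $\nabla f(se(s))$. For small $\rho$, the equation $s=\rho\cdot e(s)$ has a unique small solution $s(\rho)$, which is analytic in $\rho$.

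Off the plane $\rho\cdot e(0)=0$, the state $\sigma(\rho)=s(\rho)e(s(\rho))$ is a self-consistent pinching of $\rho$. After replacing $f$ by $-f$ if necessary, the condition in Theorem 6.3(a) reads
$$|h_1-h_2|>\varepsilon\big(|\sigma_1-\sigma_2|+2|\rho_{12}|\big).$$
This holds near $\mathbf 1/2$, so $u_n\to f(\sigma(\rho))$ almost surely.

Suppose that the analytic function $f(\sigma(\rho))-f(\rho)$ vanishes on a set of positive measure in a small ball. Then it vanishes on the ball, and for small $s$ the polynomial $f$ equals $f(se(s))$ on the plane $\{\rho\cdot e(s)=s\}$. This value has non-zero derivative at $s=0$, so $K$ is diagonal by Lemma 5.3. ∎

## 7 Applications to quantum statistics

For two kernels from [9] the limit can be found in every state, with no stability condition.

### 7.1 Testing for a given state

Let $\rho_0$ be a diagonal state with distinct eigenvalues. The test of the hypothesis $\rho=\rho_0$ proposed in [9] is based on $nU_n$, with $U_n$ an unbiased estimator of $f(\rho)=|\rho-\rho_0|^2$. This estimator is also central to state certification [1]. On an untouched sample, $nU_n$ grows linearly under every alternative.

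**Theorem 7.1.** *Let $f(x)=|x-\rho_0|^2$ and $r=2$, and take the full schedule. For every state $\rho$, with diagonal part $\rho_D$,*
$$u_n\to|\rho_D-\rho_0|^2\ \text{ almost surely},\qquad\mathbb Eu_n=|\rho_D-\rho_0|^2+\binom n2^{-1}|\rho-\rho_D|^2 .$$
*If $\rho_D=\rho_0$, then $nu_n$ is bounded in $L^1$.*

*Proof.* Refine the experiment by $p$. Since $f=p-2\,{\rm Tr}(x\rho_0)+p(\rho_0)$, the state $\omega_n$ commutes with $\sum_j\rho_0^{(j)}$. Hence the matrix $\langle x\rangle_n$ commutes with $\rho_0$, and so it is diagonal.

The polynomial $W=|x-\rho_D|^2$ is compatible, because $\rho_D$ commutes with $\rho_0$. It satisfies
$$LW=-2W+2\,{\rm Tr}\big((x-\rho_D)(\rho-\rho_D)\big),$$
and $\langle\cdot\rangle_n$ annihilates the last term. By (3.1) and (3.3), $w_n=\langle W\rangle_n$ satisfies
$$\mathbb E(w_{n+1}\mid\mathcal F_n)=\frac{n-1}{n+1}\,w_n,\qquad\mathbb Ew_2=W(\rho).$$
Lemma 6.1 gives the almost sure limit, and the recursion gives $\mathbb Ew_n=\binom n2^{-1}W(\rho)$.

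The polynomial $f-W$ is affine and compatible. By (3.1) and (3.3) again,
$$\mathbb E\langle f-W\rangle_n=(f-W)(\rho)=|\rho_D-\rho_0|^2$$
for all $n$, which gives the formula for the mean. The last assertion follows from this formula and the bound $u_n\ge-O(1/n)$. ∎

Under monitoring, the test statistic thus stays bounded in probability for every alternative which differs from $\rho_0$ only in its off-diagonal entries.

### 7.2 A kernel whose limit forgets the state

Let $S_1,S_2,S_3$ be the Pauli matrices, and let $x_a={\rm Tr}(xS_a)$. After a rotation, the next theorem covers the kernel $\frac12(S_1\otimes S_2+S_2\otimes S_1)$ considered in [9].

**Theorem 7.2.** *Let $K=\sum_a\alpha_aS_a\otimes S_a$ with distinct real $\alpha_1,\alpha_2,\alpha_3$, and let the looks be the positive even integers. Then $u_n\to0$ almost surely in every state.*

*Proof.* The operator $U_n$ is a non-constant affine function of $M=\sum_a\alpha_aJ_a^2$, where $J_a=\frac12\sum_jS_a^{(j)}$ are the total spin operators. For even $n$ all spins are integers. The operators $R_a=e^{i\pi J_a}$ are then involutions which commute with each other and with $M$, and $R_1R_2R_3=\mathbf 1$.

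Fix an irreducible spin representation. On each eigenspace of $R_3$, the operator $M$ is tridiagonal in the $J_3$ basis. Its off-diagonal entries are non-zero because $\alpha_1\ne\alpha_2$, so its spectrum there is simple. The same holds for $R_1$ and $R_2$. Any two joint eigenvectors of the $R_a$ share the eigenvalue of at least one $R_a$. Hence $M$ has simple spectrum in the whole irreducible representation, a classical property of the asymmetric top.

Each eigenvector of $M$ in this representation is therefore an eigenvector of all the $R_b$. Since $R_bJ_aR_b=-J_a$ for $b\ne a$, it gives $J_a$ expectation zero. Decomposing $(\mathbb C^2)^{\otimes n}$ into irreducibles, we find $PJ_aP=0$ for every eigenprojection $P$ of $U_n$. Thus $\langle x_a\rangle_n=0$.

The polynomial $W=\sum_ax_a^2$ is invariant and vanishes only at $\mathbf 1/2$. By (3.3) and Lemma 3.1(4),
$$\mathbb E\big(\langle W\rangle_{n+2}\mid\mathcal F_n\big)=\Big(\frac n{n+2}\Big)^2\langle W\rangle_n+O(n^{-2}).$$
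Lemma 6.1 gives $u_n\to f(\mathbf 1/2)=0$. ∎

## 8 Conclusions and outlook

A quantum $U$-statistic is a consistent estimator when it is measured once. For a generic kernel of order at least two and a state other than $\mathbf 1/d$, it remains consistent under exact repeated measurement only if the schedule is sparse. In the stable regime the monitored statistic still has a strong law and a central limit theorem, centred at $f(\sigma)$ for a self-consistent pinching $\sigma$.

Two questions remain open. We have not shown that $u_n$ converges on the full schedule for every kernel, and several self-consistent pinchings might produce a random limit. For $d\ge3$, condition (5.1) is necessary for tolerating an interim look on a set of states of positive measure, but we do not know whether it is sufficient.
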